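\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\trace}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bW}{\mathbf W}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\title{Certified sampling of time-limited Gramians\\ for unstable stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-limited Gramians allow model order reduction of unstable linear It\^o systems with multiplicative noise. Estimating them by simulation is delicate, because second moments can be carried by paths that never occur in a sample. This paper gives a sampling scheme that is reliable for every such system. Paths are simulated in groups of $k\geq5$, coupled by matrix-valued noise whose covariance is amplified by the factor $k/(k-4)$. With high probability, the sampled Gramian plus a prescribed multiple of the identity dominates $1-\varepsilon$ times the exact Gramian, whenever the number of groups exceeds a multiple of $\varepsilon^{-2}(1+\hat d)$. Here $\hat d$ is the effective rank observed in the sample. Nothing is assumed about the dimension, the time horizon, stability or the size of the noise. Consequently, with probability $0.9$, $O(r)$ groups yield an $r$-dimensional subspace whose squared projection error is at most a constant times the sum of the neglected eigenvalues of the Gramian with amplified noise. We prove corresponding results for balancing, an a-posteriori output error bound for arbitrary reduced models, and an a-priori output error bound for Galerkin models of sectorial systems. The guarantee extends to all $k\geq3$ and amplification factors above $k/(k-2)$. It fails below this threshold and for $k\leq2$. Ordinary empirical Gramians, even with importance sampling chosen independently of the drift, can require a number of paths that is exponential in the noise intensity.
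\end{abstract}

\section{Introduction}

Fix a terminal time $T>0$ and independent standard Wiener processes $w_1,\ldots,w_q$ with respect to a filtration satisfying the usual conditions. The object of this paper is the It\^o system
\begin{subequations}\label{system}
\begin{align}
dx(t)&=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^qN_ix(t)\,dw_i(t),\quad x(0)=0,\\
y(t)&=Cx(t),\quad t\in[0,T],
\end{align}
\end{subequations}
with arbitrary $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Correlated Wiener processes are covered after passing to linear combinations of the $N_i$. Controls are adapted and have finite norm $\|u\|_{L^2_T}^2=\E\int_0^T\|u(t)\|_2^2\,dt$.\smallskip

Model order reduction (MOR) replaces \eqref{system} by a system of the same form and of dimension $r\ll n$. A typical source of large $n$ is the spatial discretization of a stochastic heat equation. Under mean square asymptotic stability, the relevant state directions are found from algebraic Lyapunov equations \cite{BD,BR,RP}. Large noise destroys this stability. One alternative is linear quadratic Gaussian balancing \cite{DR}. Another, proposed by Redmann and Jamshidi \cite{RJ}, uses the time-limited Gramians
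\begin{align}\label{gramians}
P_T=\E\int_0^T\Phi(t)BB^\top\Phi^\top(t)\,dt,\qquad Q_T=\E\int_0^T\Phi^\top(t)C^\top C\Phi(t)\,dt,
\end{align}
where $\Phi$ is the fundamental solution of the uncontrolled state equation. These always exist, but they are governed by differential equations of order $n^2$. For large $n$, \cite{RJ} therefore estimates the required covariances by Monte Carlo simulation with control variates, and reports that ten samples captured the dominant subspaces in an experiment. Empirical Gramians are also used in \cite{JR}, with the stated aim of taking enough samples to preserve the characterization of these subspaces. Neither work bounds the number of samples that is needed.\smallskip

The difficulty is caused by the instability itself. The solution of $dx=x\,dw$, $x(0)=1$, has second moment $\expn^t$ and tends to zero almost surely. A direction can thus dominate $P_T$ while being negligible on every simulated path. Fast decay of the sampled eigenvalues then says nothing about $P_T$. This reflects the general fact that a mean cannot be bounded from samples without information on the tails \cite{BS}.\smallskip

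In this paper, we remove this obstruction for all systems \eqref{system}. We simulate $M$ independent groups of $k\geq5$ paths. Within a group, the paths are coupled by $k\times k$ matrices of Wiener processes, and the noise covariance is multiplied by $\alpha=k/(k-4)$. The terminal states form a low-rank factor of a sampled Gramian $\hat P_T$, so that no matrix equation has to be solved. For fixed $\lambda>0$, let $\hat d=\trace(\hat P_T(\hat P_T+\lambda I)^{-1})$ be its effective rank. Our main result, Theorem \ref{thm_main}, states that the implication
\begin{align}\label{headline}
M\geq2^{10}\varepsilon^{-2}\big(\hat d+\ln(7/\eta)\big)\quad\Longrightarrow\quad(1-\varepsilon)P_T\leq\hat P_T+\lambda I
\end{align}
is true with probability at least $1-\eta$. Its hypothesis can be read off the sample and contains no system parameter. We deduce that $O(r)$ groups suffice to find a dominant subspace or a balancing projection of order $O(r)$. The errors in these a-priori statements are compared with the neglected eigenvalues or Hankel singular values (HSVs) of the system with amplified noise. For the eigenvalues, the amplification costs only a constant factor if $k$ is logarithmic in the relative accuracy. We also bound the output error, a posteriori for any reduced model and a priori for the Galerkin model under a sector condition. Finally, we show that a guarantee like \eqref{headline} is available if $\alpha(k-2)>k$ and is false if $\alpha(k-2)<k$. Another example shows that ordinary empirical Gramians can miss the dominant subspace unless exponentially many paths are used.\smallskip

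Several ingredients have predecessors. Replacing scalar random factors by matrices to reduce variance is the idea behind tensor train sketches \cite{RR,AlDaas}. The recent guarantees for these sketches \cite{CDF,BKO} are a-priori statements and take the matrix size at least proportional to the order of the tensor. Here, that order would be the number of time steps, whereas \eqref{headline} holds with $k=5$ in continuous time. The reason is a sharp inequality for \emph{negative} moments, Theorem \ref{thm_moments}. It is a relative of the hypercontractive inequalities in \cite{Nelson,Janson,ILMS}, and we prove it by stochastic calculus in the spirit of Neveu \cite{Neveu}. Lower bounds for sample covariance matrices are known under moment or small ball conditions \cite{SV,KM}, in terms of the ambient dimension. To obtain the observed effective rank instead, with no control of large values, we combine the barrier method of \cite{BSS,SV} with the use of forward and backward martingales in \cite{ACSZ}.

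\section{Gramians and coupled sample paths}

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\leq$ for the Loewner order. For $P\geq0$, let $\tau_r(P)$ be the sum of all but the $r$ largest eigenvalues of $P$. It is the minimum of $\langle H,P\rangle$ over the orthogonal projections $H$ with kernel of dimension at most $r$. In particular, $\tau_r$ is concave.

\subsection{Gramians with amplified noise}

Set $\mathcal L_A(X)=AX+XA^\top$ and $\Pi(X)=\sum_{i=1}^qN_iXN_i^\top$, and denote their adjoints by a star. For $\rho\geq0$, let $P^{[\rho]}_t$ solve
\begin{align}\label{odeP}
\dot P^{[\rho]}_t=\mathcal L_A\big(P^{[\rho]}_t\big)+\rho\,\big(\Pi(P^{[\rho]}_t)+BB^\top\big),\quad P^{[\rho]}_0=0.
\end{align}
Then $P_T^{[\rho]}$ is the reachability Gramian for the coefficients $(A,\sqrt\rho B,\sqrt\rho N_i)$, and $P_T^{[1]}=P_T$, see \cite[Section 2.1]{RJ}. We define $Q_T^{[\rho]}$ in the same way from the dual coefficients $(A^\top,C^\top,N_i^\top)$. Taking adjoints in $\E[\Phi(t)X\Phi^\top(t)]=\expn^{t(\mathcal L_A+\Pi)}(X)$ gives $\E[\Phi^\top(t)H\Phi(t)]=\expn^{t(\mathcal L_A^*+\Pi^*)}(H)$, and hence $Q_T^{[1]}=Q_T$, compare \cite[Proposition 4.6]{JR}.

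The next proposition measures the effect of the amplification.

\begin{prop}\label{prop_amp}
Let $R$ be a matrix with $n$ columns. If $\tau_r(RP_TR^\top)\leq\tau$ and $\trace(RP_T^{[2]}R^\top)\leq2^L\tau$, then $\tau_r(RP_T^{[\alpha]}R^\top)\leq\alpha^L\tau$ for all $\alpha\in[1,2]$.
\end{prop}

\begin{proof}
Iterating the variation of constants formula in \eqref{odeP} yields $P_T^{[\rho]}=\sum_{j\geq1}\rho^jP_{T,j}$, where
\begin{align*}
P_{t,1}=\int_0^t\expn^{As}BB^\top\expn^{A^\top s}ds\geq0,\qquad P_{t,j+1}=\int_0^t\expn^{A(t-s)}\Pi(P_{s,j})\expn^{A^\top(t-s)}ds\geq0.
\end{align*}
Let the projection $H$ attain $\tau_r(RP_TR^\top)$. The power series $f(\rho)=\langle H,RP_T^{[\rho]}R^\top\rangle$ has nonnegative coefficients. With $a=\log_2\alpha$, H\"older's inequality gives $f(\alpha)\leq f(1)^{1-a}f(2)^a\leq\alpha^L\tau$.
\end{proof}

The series also shows that $P_T^{[\rho]}$ increases with $\rho$. For $\alpha=k/(k-4)$, $L\geq1$ and $k\geq4L+4$, we have $\alpha^L\leq\expn$. To get an idea of the size of $L$, suppose that $A+A^\top\leq2\beta I$ with $\beta\geq0$ and that $\Pi^*(I)\leq\gamma^2I$. Gronwall's lemma gives $\trace(P_T^{[2]})\leq2T\|B\|_F^2\expn^{2(\beta+\gamma^2)T}$. For $R=I$, the number $L$ can therefore be taken linear in $(\beta+\gamma^2)T$ and $\ln(T\|B\|_F^2/\tau)$.

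\subsection{Sampling with matrix-valued noise}\label{sec_sampling}

Let $k\in\mathbb N$ and $\alpha>0$. Let $\bW_0$ be an $m\times k$ matrix and $\bW_1,\ldots,\bW_q$ be $k\times k$ matrices, all of whose entries are independent standard Wiener processes. A \emph{group} is the $\R^{n\times k}$-valued solution of
\begin{align}\label{group}
dX(t)=AX(t)\,dt+\sqrt{\frac\alpha k}\Big(B\,d\bW_0(t)+\sum_{i=1}^qN_iX(t)\,d\bW_i(t)\Big),\quad X(0)=X_0.
\end{align}
Unless stated otherwise, $X_0=0$. If $X_0\neq0$, the initial value in \eqref{odeP} is understood to be $X_0X_0^\top$. By It\^o's product rule, $S(t)=X(t)X^\top(t)$ has drift $\mathcal L_A(S)+\alpha(\Pi(S)+BB^\top)$, so that
\begin{align}\label{mean}
\E S(T)=P_T^{[\alpha]}.
\end{align}
The other moments of $S(T)$ are controlled by Gramians with other noise intensities.

\begin{thm}\label{thm_moments}
Let $X_0$ be deterministic, and let $s\neq0$ be a real number such that
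\begin{align*}
\rho:=\alpha\,\frac{k+2s-2}{k}\geq0.
\end{align*}
For all matrices $H\geq0$ and numbers $\kappa\geq0$, it holds that
\begin{align}\label{moments}
\Big(\E\big[(\kappa+\langle H,S(T)\rangle)^s\big]\Big)^{1/s}\ \begin{cases}\ \leq\kappa+\langle H,P_T^{[\rho]}\rangle&\text{if }s\geq1,\\[2pt] \ \geq\kappa+\langle H,P_T^{[\rho]}\rangle&\text{if }s\leq1,\end{cases}
\end{align}
where $\infty^{1/s}=0$ for $s<0$. Equality holds if $n=1$, $B=0$ and $\kappa=0$.
\end{thm}

\begin{proof}
Assume $\kappa>0$. The case $\kappa=0$ then follows by monotone or dominated convergence. Let $G(t)=\expn^{(T-t)(\mathcal L_A^*+\rho\Pi^*)}(H)$, which is positive semidefinite since $\rho\geq0$. Define
\begin{align*}
Z(t)=\kappa+\langle G(t),S(t)\rangle+\rho\int_t^T\langle G(t'),BB^\top\rangle\,dt',\qquad g(t)=\langle G(t),\Pi(S(t))+BB^\top\rangle.
\end{align*}
We have $Z(T)=\kappa+\langle H,S(T)\rangle$. Since $\frac d{dt}\langle G(t),P_t^{[\rho]}\rangle=\rho\langle G(t),BB^\top\rangle$, we also have $Z(0)=\kappa+\langle H,P_T^{[\rho]}\rangle$. The terms containing $A$ cancel in the differential of $Z$, leaving $dZ=(\alpha-\rho)g\,dt+d\mathcal M$ with
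\begin{align*}
d\mathcal M=2\sqrt{\frac\alpha k}\Big(\trace(X^\top GB\,d\bW_0)+\sum_{i=1}^q\trace(X^\top GN_iX\,d\bW_i)\Big).
\end{align*}
The density $v$ of the quadratic variation of $\mathcal M$ satisfies
\begin{align*}
v&=\frac{4\alpha}k\Big(\|X^\top GB\|_F^2+\sum_{i=1}^q\|X^\top GN_iX\|_F^2\Big)\\
&\leq\frac{4\alpha}k\|G^{1/2}X\|_F^2\Big(\|G^{1/2}B\|_F^2+\sum_{i=1}^q\|G^{1/2}N_iX\|_F^2\Big)\leq\frac{4\alpha}kZg.
\end{align*}
Using $\alpha-\rho=2\alpha(1-s)/k$ in It\^o's formula, we obtain
\begin{align*}
d\Big(\frac{Z^s}s\Big)=Z^{s-1}d\mathcal M+\frac{1-s}2Z^{s-2}\Big(\frac{4\alpha}kZg-v\Big)dt.
\end{align*}
The stochastic integral has mean zero, because $Z\geq\kappa$ and $\sup_t\|X(t)\|_F$ has moments of all orders. The last bracket is nonnegative. Hence $\E[Z(T)^s]/s\geq Z(0)^s/s$ for $s\leq1$, and the opposite inequality holds for $s\geq1$. Since $z\mapsto z^s/s$ is increasing, this is \eqref{moments}.

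For $n=1$ and $B=0$, put $\gamma^2=\sum_iN_i^2$. Then $S$ is a geometric Brownian motion with growth rate $2A+\alpha\gamma^2$ and squared volatility $4\alpha\gamma^2/k$. Thus $(\E S(T)^s)^{1/s}=S(0)\expn^{(2A+\rho\gamma^2)T}=P_T^{[\rho]}$.
\end{proof}

For $\alpha=1$, the number $\rho$ is the constant of Nelson \cite{Nelson} for the exponents $2$ and $2s$ if $k=1$, and the constant of Janson \cite{Janson} for holomorphic functions if $k=2$. For $0<s\leq1$, it also appears in the inequality for affine functions on the sphere in $\R^k$ in \cite[Theorem 2.1]{ILMS}. What matters here is that negative $s$ become admissible for $k\geq3$. From now until the end of Section \ref{sec_mor}, we choose
\begin{align}\label{choice}
k\geq5,\qquad\alpha=\frac k{k-4},
\end{align}
for instance $k=8$ and $\alpha=2$. Then $s=-1$ gives $\rho=1$, and we arrive at the inequality on which the rest of the paper is built.

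\begin{cor}\label{cor_harmonic}
Under \eqref{choice}, every $H\geq0$ with $\langle H,P_T\rangle>0$ satisfies
\begin{align}\label{harmonic}
\E\left[\frac{\langle H,P_T\rangle}{\langle H,S(T)\rangle}\right]\leq1.
\end{align}
\end{cor}

\begin{remark}\label{rem_discrete}
The inequalities are preserved exactly by the Euler type schemes
\begin{align*}
X_{j+1}=\Theta\Big(X_j+\sqrt{\alpha/k}\,\Big(B\,\Delta\bW_0+\sum_{i=1}^qN_iX_j\,\Delta\bW_i\Big)\Big),
\end{align*}
for any step size $h$ and any matrix $\Theta$, e.g., $\Theta=(I-hA)^{-1}$. The Gramians then have to be replaced by those of the scheme, $P^{[\rho]}_{j+1}=\Theta\big(P_j^{[\rho]}+\rho h(\Pi(P_j^{[\rho]})+BB^\top)\big)\Theta^\top$. Indeed, given $X_j$, the bracket is an instance of \eqref{group} on $[0,h]$ with no drift, no multiplicative noise and input matrix $(B,N_1X_j,\ldots,N_qX_j)$. With $\tilde H=\Theta^\top H\Theta$, Theorem \ref{thm_moments} compares the conditional $s$-th moment of $\kappa+\langle H,X_{j+1}X_{j+1}^\top\rangle$ with the $s$-th power of
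\begin{align*}
\kappa+\rho h\langle\tilde H,BB^\top\rangle+\langle\tilde H+\rho h\Pi^*(\tilde H),X_jX_j^\top\rangle.
\end{align*}
This expression has the same form, and backward induction applies. One step costs as much as a step for $k$ ordinary paths, plus $O(qnk^2)$ operations.
\end{remark}

\section{Upper bound for the Gramian}

Let $X^1,\ldots,X^M$ be independent groups, independent of $w_1,\ldots,w_q$ and of the control. The sampled Gramian is
\begin{align*}
\hat P_T=\mathcal X\mathcal X^\top,\qquad\mathcal X=\frac1{\sqrt M}\big(X^1(T),\ldots,X^M(T)\big)\in\R^{n\times kM}.
\end{align*}
Given a failure probability $\eta\in(0,1)$, we abbreviate $\theta=\ln(7/\eta)>1$. The main theorem includes a weight $R$, which will be needed in Section \ref{sec_mor}.

\begin{thm}\label{thm_main}
Consider any system \eqref{system} and any $T>0$, and let $k,\alpha$ be as in \eqref{choice}. Fix $M\in\mathbb N$, $\lambda>0$, $\varepsilon,\eta\in(0,1)$ and a matrix $R$ with $n$ columns. Set
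\begin{align*}
P=RP_TR^\top,\qquad\hat P=R\hat P_TR^\top,\qquad\hat d=\trace\big(\hat P(\hat P+\lambda I)^{-1}\big),\qquad D=\hat d+\theta.
\end{align*}
With probability at least $1-\eta$, both of the following implications are true:
\begin{align}
M\geq16D\quad&\Longrightarrow\quad\trace\big(P(\hat P+\lambda I)^{-1}\big)\leq16D,\label{tracebound}\\
M\geq2^{10}\varepsilon^{-2}D\quad&\Longrightarrow\quad(1-\varepsilon)P\leq\hat P+\lambda I.\label{loewner}
\end{align}
\end{thm}

Let us interpret this for $R=I$. The role of $P_T$ in MOR comes from the estimate $\sup_t\E|v^\top x(t)|\leq(v^\top P_Tv)^{1/2}\|u\|_{L^2_T}$, $v\in\R^n$, see \cite[Sections 2.1 and 3]{RJ}. Let $(\hat p_i)$ be an orthonormal basis of eigenvectors of $\hat P$ with eigenvalues $\hat\lambda_1\geq\hat\lambda_2\geq\ldots$. The conclusion of \eqref{loewner} gives
\begin{align*}
\sup_{t\in[0,T]}\E|\hat p_i^\top x(t)|\leq\Big(\frac{\hat\lambda_i+\lambda}{1-\varepsilon}\Big)^{1/2}\|u\|_{L^2_T},\qquad i=1,\ldots,n,
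\end{align*}
where the sample is held fixed in the expectation. So every direction that looks unimportant in the sample is unimportant for \eqref{system}. This includes the whole kernel of $\hat P_T$, which has dimension at least $n-kM$. Inequality \eqref{tracebound} bounds the joint contribution of all these directions:
\begin{align}\label{smalldirections}
\sum_{i:\,\hat\lambda_i\leq\lambda}\hat p_i^\top P\hat p_i\leq2\lambda\sum_i\frac{\hat p_i^\top P\hat p_i}{\hat\lambda_i+\lambda}\leq32\lambda D.
\end{align}

\begin{remark}
The parameters $M$ and $\lambda$ are fixed before sampling. They can be selected afterwards from a list of $J$ pairs if $\eta$ is replaced by $\eta/J$. We have not optimized the numerical constants. The proof only uses that the samples are independent, identically distributed and integrable positive semidefinite matrices satisfying \eqref{harmonic}. It therefore also covers the discretized Gramians of Remark \ref{rem_discrete}. The error of the time discretization itself is not studied here.
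\end{remark}

Two elementary facts prepare the proof. First, let $K>0$, $S\geq0$ and $a=\trace(SK^{-1})$. The matrix $\tilde S=K^{-1/2}SK^{-1/2}$ satisfies $\tilde S\leq aI$, so that $I-(I+\tilde S)^{-1}=\tilde S(I+\tilde S)^{-1}\geq\tilde S/(1+a)$. It follows that
\begin{align}\label{update}
\trace\big(S(K+S)^{-1}\big)\geq\frac a{1+a},\qquad K^{-1}-(K+S)^{-1}\geq\frac{K^{-1}SK^{-1}}{1+a}.
\end{align}
Second, let $(\xi_l)$ be a finite sequence with values in $[0,1]$ that is adapted to some filtration, and let $\mu_l$ be the conditional mean of $\xi_l$ given the preceding $\sigma$-algebra. Since $\expn^z\leq1+2z$ and $\expn^{-z}\leq1-z/2$ on $[0,1]$, the variables $\exp\sum_l(\xi_l-2\mu_l)$ and $\exp\sum_l(\mu_l/2-\xi_l)$ have mean at most one. Hence each of the inequalities
\begin{align}\label{chernoff}
\sum_l\xi_l\leq2\sum_l\mu_l+\theta,\qquad\sum_l\mu_l\leq2\sum_l\xi_l+2\theta
\end{align}
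fails with probability at most $\expn^{-\theta}$.

\begin{proof}[Proof of Theorem \ref{thm_main}]
We may assume $P\neq0$. The matrices $S_l=RX^l(T)X^l(T)^\top R^\top$ satisfy \eqref{harmonic} with $P$ in place of $P_T$. Put
\begin{align*}
\Sigma_l=S_1+\dots+S_l,\qquad K_l=M\lambda I+\Sigma_l,\qquad b_l=\trace(PK_l^{-1}),\qquad l=0,\ldots,M.
\end{align*}
The numbers $b_l$ decrease. The numbers $\trace(\Sigma_lK_l^{-1})=\trace(I-M\lambda K_l^{-1})$ increase to $\hat d$. We use the $\sigma$-algebras
\begin{align*}
\mathcal F_l=\sigma(S_1,\ldots,S_l),\qquad\mathcal G_l=\sigma(\Sigma_l,S_{l+1},\ldots,S_M).
\end{align*}
The second family is a filtration when $l$ runs backwards, and $\E[S_l|\mathcal G_l]=\Sigma_l/l$ by symmetry. A function of $(\Sigma_{l-1},S_l)$ is measurable with respect to both $\mathcal F_l$ and $\mathcal G_{l-1}$.\smallskip

\emph{Step 1: the trace bound.} Let $a_l=\trace(S_lK_{l-1}^{-1})$ and $\xi_l=a_l/(1+a_l)$. By \eqref{harmonic}, $\E[1/a_l|\mathcal F_{l-1}]\leq1/b_{l-1}$. As $\xi_l$ is a convex decreasing function of $1/a_l$, Jensen's inequality gives
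\begin{align*}
\E[\xi_l|\mathcal F_{l-1}]\geq\frac{b_{l-1}}{1+b_{l-1}}.
\end{align*}
In the opposite direction of time, \eqref{update} gives
\begin{align*}
\E[\xi_l|\mathcal G_l]\leq\E[\trace(S_lK_l^{-1})|\mathcal G_l]=\frac{\trace(\Sigma_lK_l^{-1})}l\leq\frac{\hat d}l.
\end{align*}
Fix $j\in\{1,\ldots,M\}$ and sum over $j/2<l\leq j$. There are at least $j/2$ such indices, and the sum of their reciprocals is at most one. We apply the second inequality of \eqref{chernoff} forwards and the first one backwards. With probability at least $1-2\expn^{-\theta}$,
\begin{align*}
\frac j2\,\frac{b_j}{1+b_j}\leq2\sum_{j/2<l\leq j}\xi_l+2\theta\leq4D.
\end{align*}
On this event,
\begin{align}\label{step1}
j\geq16D\quad\Longrightarrow\quad b_j\leq16D/j.
\end{align}
For $j=M$, this is \eqref{tracebound}, since $K_M=M(\hat P+\lambda I)$.\smallskip

\emph{Step 2: a moving barrier.} Let $\phi=\varepsilon/8$. On the interval of all $\ell\in\R$ with $K_l-\ell P>0$, the function $\ell\mapsto\trace(P(K_l-\ell P)^{-1})$ increases strictly from $0$ to $\infty$. Hence there is a unique $\ell_l$ such that
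\begin{align*}
H_l:=K_l-\ell_lP>0,\qquad\trace(PH_l^{-1})=\phi.
\end{align*}
The number $\ell_l$ is a function of $\Sigma_l$, it increases with $l$, and it is nonnegative if $b_l\leq\phi$. Since $H_M>0$, the conclusion of \eqref{loewner} follows once $\ell_M\geq(1-\varepsilon)M$.

To estimate $\Delta_l=\ell_l-\ell_{l-1}\geq0$, we set $G=H_{l-1}^{-1}PH_{l-1}^{-1}$ and $J=H_{l-1}+S_l=H_l+\Delta_lP$, as well as
\begin{align*}
\xi_l'=\frac{\trace(S_lH_{l-1}^{-1})}{1+\trace(S_lH_{l-1}^{-1})},\qquad\psi_l=\frac{\langle G,P\rangle}{\langle G,S_l\rangle},\qquad\zeta_l=\max\{2-\psi_l,0\}.
\end{align*}
Here $\langle G,P\rangle>0$, and \eqref{harmonic} gives $\E[\psi_l|\mathcal F_{l-1}]\leq1$. We claim that
\begin{align}\label{product}
1-\xi_l'\leq\Delta_l(\phi+\psi_l).
\end{align}
This is clear if $\Delta_l\phi\geq1$. Otherwise, $P\leq\phi H_{l-1}$ implies $H_l\geq(1-\Delta_l\phi)H_{l-1}>0$. Together with $J\geq H_{l-1}$ and \eqref{update}, this yields
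\begin{align*}
(1-\xi_l')\langle G,S_l\rangle&\leq\trace\big(P(H_{l-1}^{-1}-J^{-1})\big)=\trace\big(P(H_l^{-1}-J^{-1})\big)\\
&=\Delta_l\trace(PH_l^{-1}PJ^{-1})\leq\frac{\Delta_l}{1-\Delta_l\phi}\langle G,P\rangle.
\end{align*}
Thus $(1-\xi_l')(1-\Delta_l\phi)\leq\Delta_l\psi_l$, which proves \eqref{product}. By the inequality of arithmetic and geometric means, $\Delta_l+\phi+\psi_l\geq2(1-\xi_l')^{1/2}\geq2-2\xi_l'$. Since also $\Delta_l\geq0$, we obtain
\begin{align}\label{increment}
\Delta_l\geq\zeta_l-2\xi_l'-\phi.
\end{align}

\emph{Step 3: the sums of $\zeta_l$ and $\xi_l'$.} We have $\zeta_l\in[0,2]$ and $\E[\zeta_l|\mathcal F_{l-1}]\geq1$. By the maximal form of the Azuma--Hoeffding inequality, with probability at least $1-2\expn^{-\theta}$ all partial sums of $\zeta_l-\E[\zeta_l|\mathcal F_{l-1}]$ have modulus at most $\sqrt{2M\theta}$. In that case,
\begin{align}\label{sumzeta}
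\sum_{l=j+1}^M\zeta_l\geq M-j-2\sqrt{2M\theta}\quad\text{for all }j\leq M.
\end{align}
Next, let $\chi_l$ be the indicator of the $\mathcal G_l$-measurable event $\{0\leq\ell_l\leq l\}$. On this event $H_l^{-1}\geq K_l^{-1}$, and therefore
\begin{align*}
\trace(\Sigma_lH_l^{-1})\leq\trace(\Sigma_lK_l^{-1})+\trace\big(K_l(H_l^{-1}-K_l^{-1})\big)\leq\hat d+\ell_l\phi\leq\hat d+l\phi.
\end{align*}
By \eqref{update} and $J\geq H_l$, we have $\xi_l'\leq\trace(S_lH_l^{-1})$. Since $H_l$ is $\mathcal G_l$-measurable, it follows that $\E[\chi_l\xi_l'|\mathcal G_l]\leq\hat d/l+\phi$. Let $j_0=\lceil\phi M\rceil$. Applying \eqref{chernoff} backwards, we get with probability at least $1-\expn^{-\theta}$ that
\begin{align}\label{sumxi}
\sum_{l=j_0+1}^M\chi_l\xi_l'\leq\frac{2\hat d}\phi+2\phi M+\theta.
\end{align}

\emph{Step 4: conclusion.} With probability at least $1-7\expn^{-\theta}=1-\eta$, we have \eqref{sumzeta}, \eqref{sumxi}, and \eqref{step1} for both $j=M$ and $j=j_0$. Consider an outcome in this event for which the hypothesis of \eqref{loewner} holds, i.e., $D\leq\phi^2M/16$. Then $j_0\geq16D/\phi$, so that $b_{j_0}\leq\phi$ and $\ell_{j_0}\geq0$. Moreover, $j_0\leq\frac32\phi M$ and $2\sqrt{2M\theta}\leq\phi M$, and the right hand side of \eqref{sumxi} is at most $\frac94\phi M$.

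Let $j$ be the largest index in $\{j_0,\ldots,M\}$ with $\ell_j\geq j-j_0$. Then $\chi_l=1$ for all $l>j$. Summing \eqref{increment} over these $l$ gives
\begin{align*}
\ell_M\geq(j-j_0)+(M-j-\phi M)-\tfrac92\phi M-\phi M\geq(1-8\phi)M=(1-\varepsilon)M.
\end{align*}
This proves \eqref{loewner}.
\end{proof}

\section{MOR based on sampled Gramians}\label{sec_mor}

The two methods of \cite{RJ} diagonalize either $P_T$ alone or both Gramians. We now show that $O(r)$ groups are enough to compute the projection in each case. Afterwards, we turn to the output error.

\subsection{Dominant subspaces}

For an orthogonal projection $H$, the quantity
\begin{align*}
\langle H,RP_TR^\top\rangle=\E\int_0^T\|HR\Phi(t)B\|_F^2\,dt
\end{align*}
is the squared error made by projecting the weighted impulse response onto $\ker H$.

\begin{cor}\label{cor_subspace}
In the setting of Theorem \ref{thm_main}, let $r\geq1$, let $\tau>0$ satisfy $\tau\geq\tau_r(RP_T^{[\alpha]}R^\top)$, and let $M\geq2^{12}(2r+\theta)$. Denote by $(\hat p_i)$ an orthonormal basis of eigenvectors of $\hat P$, ordered by decreasing eigenvalues. With probability at least $1-2\eta$, it holds that
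\begin{align}\label{subspace}
P\leq2\Big(\hat P+\frac\tau{\eta r}I\Big),\qquad\sum_{i>r}\hat p_i^\top P\hat p_i\leq c_\eta\,\tau,\qquad\text{where }c_\eta:=\frac{68+32\theta}\eta.
\end{align}
\end{cor}

\begin{proof}
Take $\lambda=\tau/(\eta r)$ and $\varepsilon=1/2$. By \eqref{mean} and concavity, $\E\tau_r(\hat P)\leq\tau$. Hence $\tau_r(\hat P)\leq r\lambda$ with probability at least $1-\eta$. In that case $\hat d\leq2r$, and $\hat\lambda_i\leq\lambda$ for $i>2r$. The hypotheses of \eqref{tracebound} and \eqref{loewner} are then met, and the first claim follows. It bounds the sum over $r<i\leq2r$ in \eqref{subspace} by $2(\tau_r(\hat P)+r\lambda)\leq4r\lambda$. By \eqref{smalldirections}, the sum over $i>2r$ is at most $32\lambda(2r+\theta)$.
\end{proof}

With $k=8$ and fixed $\eta$, the total number of paths is $O(r)$ for every system. This order cannot be lowered, since $\hat P_T$ has rank at most $kM$. By Proposition \ref{prop_amp}, groups of size $k\geq4L+4$ give the same result with $P_T$ in place of $P_T^{[\alpha]}$, up to a factor $\expn$.

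\subsection{Balancing}

Let $\hat Q_T=\mathcal Y\mathcal Y^\top$ be built like $\hat P_T$ from $M$ further independent groups for the dual coefficients. We compute the singular value decomposition $\mathcal Y^\top\mathcal X=U\hat\Sigma Z^\top$ of a $kM\times kM$ matrix, with singular values $\hat\sigma_1\geq\hat\sigma_2\geq\ldots$, extended by zeros. If $\hat\sigma_r>0$, the leading blocks define
\begin{align*}
V=\mathcal XZ_r\hat\Sigma_r^{-1/2},\qquad W=\mathcal YU_r\hat\Sigma_r^{-1/2},
\end{align*}
with $W^\top V=I$, and thus the reduced coefficients $(W^\top AV,W^\top B,CV,W^\top N_iV)$. We measure the quality of the projection by
\begin{align*}
\delta_r=\big\|Q_T^{1/2}(I-VW^\top)P_T^{1/2}\big\|_2,
\end{align*}
where $VW^\top=0$ for $r=0$. Its square is the largest output energy of the part removed from a state in the reachability ellipsoid $\{P_T^{1/2}a:\|a\|_2\leq1\}$. The HSVs $\sigma_i$ are the singular values of $Q_T^{1/2}P_T^{1/2}$. By the Eckart--Young theorem, $\delta_r\geq\sigma_{r+1}$ for every projection of rank $r$, and balancing with the exact Gramians attains this value. We write $\sigma_i^{[\alpha]}$ for the HSVs defined by $P_T^{[\alpha]}$ and $Q_T^{[\alpha]}$.

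\begin{thm}\label{thm_balancing}
Consider any system \eqref{system}, let $k,\alpha$ be as in \eqref{choice}, and fix $M$ and $\eta$.
\begin{enumerate}
\item[(i)] Fix $\lambda>0$ and $\varepsilon\in(0,1)$, and let $\hat d=\sum_i\hat\sigma_i^2/(\hat\sigma_i^2+\lambda)$. The following is true with probability at least $1-2\eta$. If $M\geq2^{15}\varepsilon^{-2}(\hat d+\theta)$, then
\begin{align}\label{balancing}
\sigma_{r+1}\leq\delta_r\leq\frac{(\hat\sigma_{r+1}^2+4\lambda)^{1/2}}{1-\varepsilon}
\end{align}
for $r=0$ and for all $r$ with $\hat\sigma_r^2\geq\lambda$.
\item[(ii)] Let $r\geq1$, let $\tau>0$ satisfy $\tau\geq\sum_{i>r}(\sigma_i^{[\alpha]})^2$, and let $M\geq2^{17}(2r+\theta)$. Let $r'$ be the number of indices with $\hat\sigma_i^2\geq\tau/(\eta r)$. With probability at least $1-3\eta$, we have $r'\leq2r$ and $\delta_{r'}^2\leq20\tau/(\eta r)$.
\end{enumerate}
\end{thm}

The sample size depends only on the decay of the sampled or amplified HSVs. Neither $P_T$ nor $Q_T$ has to be close to a matrix of low rank.

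\begin{proof}
(i) We apply Theorem \ref{thm_main} twice: conditionally on $\mathcal Y$ with $R=\mathcal Y^\top$, and conditionally on $\mathcal X$ to the dual system with $R=(P_T^{1/2},\mathcal X)^\top$. All resulting implications hold simultaneously with probability at least $1-2\eta$. Suppose that they do and that $M\geq2^{15}\varepsilon^{-2}D$, where $D=\hat d+\theta$.

In the first application, the sampled matrix is $F:=\mathcal Y^\top\hat P_T\mathcal Y=U\hat\Sigma^2U^\top$, whose effective rank is $\hat d$. With $F':=\mathcal Y^\top P_T\mathcal Y$, we obtain
\begin{align}\label{first}
(1-\varepsilon)F'\leq F+\lambda I,\qquad\trace\big(F'(F+\lambda I)^{-1}\big)\leq16D.
\end{align}
In the second application, the sampled matrix has the same nonzero eigenvalues as $F+F'$. Its effective rank is thus at most $\trace((F+F')(F+\lambda I)^{-1})\leq\hat d+16D$. As $17\cdot2^{10}\leq2^{15}$, the hypothesis of \eqref{loewner} holds again. For all vectors $a,b$ and $z=P_T^{1/2}a-\mathcal Xb$, it follows that
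\begin{align}\label{second}
(1-\varepsilon)z^\top Q_Tz\leq\|\mathcal Y^\top z\|_2^2+\lambda\big(\|a\|_2^2+\|b\|_2^2\big).
\end{align}
Let $\|a\|_2=1$, $g=\mathcal Y^\top P_T^{1/2}a$ and $b=Z_r\hat\Sigma_r^{-1}U_r^\top g$. Then $z=(I-VW^\top)P_T^{1/2}a$ and $\mathcal Y^\top z=(I-U_rU_r^\top)g$. From $gg^\top\leq F'$, \eqref{first} and $\hat\sigma_r^2\geq\lambda$, we get
\begin{align*}
(1-\varepsilon)\|\mathcal Y^\top z\|_2^2\leq\hat\sigma_{r+1}^2+\lambda,\qquad(1-\varepsilon)\|b\|_2^2\leq2.
\end{align*}
Inserting this into \eqref{second} proves \eqref{balancing}.

(ii) We have $\sum_{i>r}\hat\sigma_i^2=\tau_r(\hat Q_T^{1/2}\hat P_T\hat Q_T^{1/2})=\tau_r(\hat P_T^{1/2}\hat Q_T\hat P_T^{1/2})$, which is concave in each of the two independent sampled Gramians. By \eqref{mean}, its expectation is at most $\tau$. With $\lambda=\tau/(\eta r)$, it is therefore at most $r\lambda$ with probability at least $1-\eta$. Then $\hat d\leq2r$ and $r'\leq2r$, and (i) with $\varepsilon=1/2$ gives $\delta_{r'}^2\leq20\lambda$.
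\end{proof}

\subsection{Output error bounds}

Consider any reduced system with coefficients $(\bar A,\bar B,\bar C,\bar N_i)$, fundamental solution $\bar\Phi$, zero initial state and output $\bar y$. The argument at the beginning of \cite[Section 3]{RJ}, which does not depend on how these coefficients are chosen, shows that
\begin{align}\label{output}
\sup_{t\in[0,T]}\E\|y(t)-\bar y(t)\|_2\leq\mathcal E\,\|u\|_{L^2_T},\qquad\mathcal E^2:=\E\int_0^T\|C\Phi(t)B-\bar C\bar\Phi(t)\bar B\|_F^2\,dt.
\end{align}
If the reduced model was built from samples, these are held fixed in \eqref{output}. In \cite{RJ}, the evaluation of $\mathcal E$ involves the exact $P_T$. It can be bounded from a few groups instead.

\begin{prop}\label{prop_validation}
Fix any reduced system and let $k,\alpha$ be as in \eqref{choice}. For $l=1,\ldots,M$, let $X^l$ and $\bar X^l$ solve \eqref{group} for the full and the reduced coefficients with the same Wiener processes, drawn afresh and independently for each $l$. Put $e_l=\|CX^l(T)-\bar C\bar X^l(T)\|_F$. With probability at least $1-\eta$,
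\begin{align*}
\mathcal E\leq\eta^{-1/(2M)}(e_1\cdots e_M)^{1/M}.
\end{align*}
\end{prop}

\begin{proof}
Assume $\mathcal E>0$. Stacking $X^l$ and $\bar X^l$ gives a group for the system formed by both state equations. Corollary \ref{cor_harmonic} for that system, with $H=(C,-\bar C)^\top(C,-\bar C)$, states that $\E[\mathcal E^2/e_l^2]\leq1$. Apply Markov's inequality to the product of these independent variables.
\end{proof}

For example, with ten groups, twice the geometric mean of the observed errors bounds $\mathcal E$ except with probability $10^{-6}$.\smallskip

An a-priori bound requires control of the dynamics of the reduced model. We give one under the following sector condition. Let $\gamma>0$, $\omega\geq0$ and $\nu$ be such that
\begin{align}\label{sector}
\Pi^*(I)\leq\gamma^2I,\qquad\Gamma:=\omega I-\tfrac12(A+A^\top)\geq\gamma^2I,\qquad\big\|\Gamma^{-1/2}(\omega I-A)\Gamma^{-1/2}\big\|_2\leq\nu.
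\end{align}
Necessarily $\nu\geq1$. If $A$ is symmetric with $A\leq\beta I$ and $\beta\geq0$, we can take $\omega=\beta+\gamma^2$ and $\nu=1$. For the unstable heat equation in \cite[Section 5]{RJ}, these constants do not depend on $n$.

\begin{thm}\label{thm_galerkin}
Assume \eqref{choice} and \eqref{sector}. Let $1\leq r\leq n$, and let $\tau$, $M$ and $(\hat p_i)$ be as in Corollary \ref{cor_subspace} with $R=\Gamma^{1/2}$. Let the columns of $V$ be an orthonormal basis of the span of $\Gamma^{-1/2}\hat p_1,\ldots,\Gamma^{-1/2}\hat p_r$. With probability at least $1-2\eta$, the reduced system $(V^\top AV,V^\top B,CV,V^\top N_iV)$ satisfies
\begin{align*}
\sup_{t\in[0,T]}\E\|y(t)-\bar y(t)\|_2\leq\frac{14\nu^2\expn^{\omega T}}\gamma\,\|C\|_2\,\sqrt{c_\eta\tau}\,\|u\|_{L^2_T}\quad\text{for all controls }u.
\end{align*}
\end{thm}

\begin{proof}
We use the Ritz projection as in the classical analysis of parabolic Galerkin methods \cite{Thomee}. Put $\mathcal A=\omega I-A$ and $\mathcal P=VV^\top$, and let $\bar{\mathcal A}$ be the restriction of $\mathcal P\mathcal A$ to $\im V$. Its symmetric part is at least $\gamma^2I$. For a column $b$ of $B$, let
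\begin{align*}
z(t)=\expn^{-\omega t}\Phi(t)b,\qquad\bar z(t)=\expn^{-\omega t}V\bar\Phi(t)V^\top b,\qquad f=z-\bar{\mathcal A}^{-1}\mathcal P\mathcal Az.
\end{align*}
Since $\mathcal P\mathcal Af=0$, we have $f^\top\Gamma f=(z-v)^\top\mathcal Af$ for all $v\in\im V$. By \eqref{sector},
\begin{align}\label{ritz}
\gamma\|f\|_2\leq\|\Gamma^{1/2}f\|_2\leq\nu\min_{v\in\im V}\|\Gamma^{1/2}(z-v)\|_2.
\end{align}
Subtracting the equations for $\mathcal Pz$ and $\bar z$ and using $(I-\mathcal P)z=(I-\mathcal P)f$, we find $z-\bar z=(I-\mathcal P)f+z_1+z_2$. Here $z_1$ and $z_2$ take values in $\im V$, start in zero and solve
\begin{align*}
\dot z_1=-\bar{\mathcal A}z_1+\bar{\mathcal A}\mathcal Pf,\qquad dz_2=-\bar{\mathcal A}z_2\,dt+\sum_{i=1}^q\mathcal PN_i(z-\bar z)\,dw_i.
\end{align*}
It\^o's formula for $\|z_2\|_2^2$ gives $2\gamma^2\|z_2\|_{L^2_T}^2\leq\gamma^2\|z-\bar z\|_{L^2_T}^2$.

To treat $z_1$, let $\xi\in\R$, let $v$ belong to the complexification of $\im V$, and let $g=(\mathrm i\xi+\bar{\mathcal A})v$. The real part of $v^*g$ shows that $v^*\Gamma v\leq\|v\|_2\|g\|_2$. The imaginary part then shows that $|\xi|\|v\|_2\leq(1+\nu)\|g\|_2$. Hence $(\mathrm i\xi+\bar{\mathcal A})^{-1}\bar{\mathcal A}=I-\mathrm i\xi(\mathrm i\xi+\bar{\mathcal A})^{-1}$ has norm at most $2+\nu$. Extending $f$ by zero and applying Plancherel's theorem pathwise, we get $\|z_1\|_{L^2_T}\leq(2+\nu)\|f\|_{L^2_T}$. Altogether,
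\begin{align*}
\|z-\bar z\|_{L^2_T}\leq\frac{3+\nu}{1-2^{-1/2}}\|f\|_{L^2_T}\leq14\nu\|f\|_{L^2_T}.
\end{align*}
We insert \eqref{ritz}, use $\expn^{-\omega T}\leq\expn^{-\omega t}\leq1$, and sum the squares over the columns of $B$. This gives
\begin{align*}
\mathcal E^2\leq\Big(\frac{14\nu^2\expn^{\omega T}}\gamma\|C\|_2\Big)^2\sum_{i>r}\hat p_i^\top\Gamma^{1/2}P_T\Gamma^{1/2}\hat p_i.
\end{align*}
The claim follows from \eqref{subspace} and \eqref{output}.
\end{proof}

\section{Counterexamples}

The scheme \eqref{group} differs from ordinary Monte Carlo simulation by the coupling and by the amplification. We conclude by showing that neither can be omitted.

\subsection{The threshold for $k$ and $\alpha$}

\begin{thm}\label{thm_threshold}
Let $k\in\mathbb N$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] If $\alpha(k-2)>k$, choose an integer $j\geq2\alpha/(\alpha(k-2)-k)$. Then Theorem \ref{thm_main} holds for every system when $\hat P_T$ is formed from $jM$ groups.
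\item[(ii)] If $\alpha(k-2)<k$, there is a constant $c>0$ with the following property. For the scalar system $A=0$, $B=N_1=1$ and any $M\leq\expn^{cT}$, the probability of $\hat P_T+1\leq\expn^{-cT}P_T$ tends to one as $T\to\infty$.
\end{enumerate}
\end{thm}

In (ii) we have $\hat d\leq1$. Hence \eqref{tracebound} and \eqref{loewner} fail for $\lambda=1$, whatever constants are put into them. This covers $k\leq2$ with any amplification, and every $k$ without amplification. We do not decide the borderline case $\alpha(k-2)=k$.

\begin{proof}
(i) For $s=-1/j$, the number $\rho$ in Theorem \ref{thm_moments} is at least one. Thus $\E[\langle H,S(T)\rangle^{-1/j}]\leq\langle H,P_T\rangle^{-1/j}$. By the inequality of arithmetic and geometric means, the average of $j$ independent copies of $S(T)$ satisfies \eqref{harmonic}. The proof of Theorem \ref{thm_main} applies to $M$ such averages.

(ii) Here $P_T=\expn^T-1$. The process $Y=1+S\geq1$ has drift $\alpha Y$, and its quadratic variation has density $4\alpha Y(Y-1)/k$. Choose $s\in(0,1)$ so small that $\rho=\alpha(k+2s-2)/k<1$, and choose $a\in(0,1)$ with $a\geq\rho$. It\^o's formula gives
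\begin{align*}
\frac d{dt}\E Y^s=s\rho\,\E Y^s+\frac{2\alpha s(1-s)}k\E Y^{s-1}\leq sa\,\E Y^s+\alpha.
\end{align*}
So $\E Y(T)^s=O(\expn^{saT})$, and $Y(T)$ exceeds $\expn^{(1+a)T/2}$ with probability $O(\expn^{-s(1-a)T/2})$. A union bound over the groups proves the claim for any positive $c<s(1-a)/2$.
\end{proof}

\begin{remark}
The control variates used in the experiments of \cite{RJ} do not resolve this example. Let $x_B(t)=\exp(w_1(t)-t/2)$. With its free constant set to zero, the estimator of \cite[Section 4.2]{RJ} for $\E x_B(T)^2=\expn^T$ equals $1+\int_0^Tx_B(t)^2dt$. By Doob's inequality, with probability at least $1/2$ all of $M$ sampled paths stay below $2M$. The estimate is then at most $1+4M^2T$.
\end{remark}

\subsection{Empirical Gramians from scalar paths}

One might try to keep scalar noise and to improve the distribution of the paths instead. The next result rules this out for antithetic and stratified sampling and for importance sampling that is chosen independently of $A$. It does not cover schemes that adapt the law of the paths to the drift.

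\begin{thm}\label{thm_scalar}
Let $\gamma,T>0$, $\alpha\geq1$, $r\geq2$ and $M\leq\frac14\exp(\gamma^2T/(16\alpha))$. Let $w^1,\ldots,w^M$ be scalar processes with arbitrary dependence, each having a law that is absolutely continuous with respect to Wiener measure. There is a system with $n=r+2$, $q=1$, $A=-A^\top$ and $\|N_1\|_2=\gamma$ for which the following holds with probability at least $1/2$. Let $x_B^l$ be the strong solution of
\begin{align*}
dx_B=Ax_B\,dt+\sqrt\alpha\,N_1x_B\,dw,\quad x_B(0)=B,
\end{align*}
evaluated on the path $w^l$. For all weights $c_l>0$, ordered orthonormal eigenvectors $(\hat p_i)$ of $\sum_lc_l\int_0^Tx_B^l(t)x_B^l(t)^\top dt$ satisfy
\begin{align*}
\sum_{i>r}\hat p_i^\top P_T\hat p_i\geq\frac{\sinh(\gamma^2T/2)}{2\alpha\gamma^2T}\,\tau_r\big(P_T^{[\alpha]}\big).
\end{align*}
\end{thm}

For $\alpha=2$, this should be compared with Corollary \ref{cor_subspace}, where $O(r)$ coupled paths give a constant factor for the same system.

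\begin{proof}
Let $b^2=2\expn^{\gamma^2T/2}$, let $a>0$ be a large parameter, and take the block diagonal matrices
\begin{align*}
A=\diag\left(\begin{pmatrix}0&-a\\a&0\end{pmatrix},0\right),\quad N_1=\diag\left(\begin{pmatrix}\gamma&0\\0&-\gamma\end{pmatrix},0\right),\quad B=\diag\left(\begin{pmatrix}1\\0\end{pmatrix},bI_r\right).
\end{align*}
The first block of $P_T$ has trace $(\expn^{\gamma^2T}-1)/\gamma^2$. The second block of $P_T^{[\alpha]}$ is $\alpha b^2TI_r$, so that $\tau_r(P_T^{[\alpha]})\leq2\alpha b^2T$. The quotient of these two numbers is the factor in the theorem. Hence it suffices to show that the $r$ leading sampled eigenvectors span the second block. We have $x_B=\diag(z,bI_r)$ with a planar process $z$, and this is the case if $\sup_t|z(t)|^2\leq\expn^{\gamma^2T/2}$ on all $M$ paths.

Let $w$ be a Wiener process and $g=\sqrt\alpha\gamma$. In complex notation, $dz=\mathrm iaz\,dt+g\overline z\,dw$ with $z(0)=1$. This process does not vanish. Writing $z=|z|\expn^{\mathrm i\varphi}$, we have
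\begin{align*}
d\ln|z|=g\cos(2\varphi)\,dw-\frac{g^2}2\cos(4\varphi)\,dt,\qquad d\varphi=\Big(a+\frac{g^2}2\sin(4\varphi)\Big)dt-g\sin(2\varphi)\,dw.
\end{align*}
Apply It\^o's formula to $\sin(j\varphi)$, $j=2,4$, and divide by $a$. This shows that $\sup_t|\int_0^t\cos(j\varphi)\,ds|\to0$ in probability as $a\to\infty$. The martingale $\sqrt2\int_0^t\cos(2\varphi)\,dw$ therefore has quadratic variation tending to $t$, and its covariation with $w$ tends to zero. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, $(w,\ln|z|)$ converges in law to $(w,g\tilde w/\sqrt2)$, where $\tilde w$ is a Wiener process independent of $w$.

Let $\Omega_a=\{\sup_t\ln|z(t)|>\gamma^2T/4\}$. Since the maximum of $\tilde w$ has no atoms, every bounded continuous functional $\psi$ satisfies $\E[\psi(w)1_{\Omega_a}]\to\pi_0\,\E\psi(w)$, where
\begin{align*}
\pi_0=\mathbb P\Big(\sup_{t\leq T}\frac{g\tilde w(t)}{\sqrt2}>\frac{\gamma^2T}4\Big)\leq\exp\Big(-\frac{\gamma^2T}{16\alpha}\Big).
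\end{align*}
By approximation in $L^1$, the convergence extends to all integrable $\psi$. Taking for $\psi$ the density of the law of $w^l$, we see that the probability of $\Omega_a$ on the path $w^l$ tends to $\pi_0$. Since $M\pi_0\leq1/4$, a union bound completes the proof for sufficiently large $a$.
\end{proof}

\end{document}
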